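\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\Par}{\mathrm{Param}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Disc}{\mathbb{D}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}

\title{Counting the Components of the Minimum\\ in Networks with Skip Connections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimum of an $l$-layer linear network with square weights and invertible data has $2^{l-1}$ connected components. Zhao, Dehmamy, Walters and Yu showed that, for three scalar weights, a skip connection lowers this number from four to three. We determine the number for every depth and every pattern of skip connections, allowing nonlinear activations such as leaky ReLU. For $n\ge2$ linearly independent inputs and targets, hidden widths at least $n$, and surjective skips into the output, it equals $2^r$. Here $r$ counts the hidden layers of width $n$ that no skip bypasses and no nonlinearity follows. For square linear networks with scalar skip coefficients, we obtain the count for every width and every target. We deduce the exact loss barrier between components and show that mode connectivity up to permutation fails in residual networks. Finally, for a class of linear networks that includes all square ones with a readout layer and an invertible target, we compute the homotopy groups of the minimum up to degree $n-2$. The formula can fail in degree $n-1$, and the count of three for scalar weights is the first instance of this failure.
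\end{abstract}

\section{Introduction}

Independently trained neural networks can often be joined by paths of low loss \citep{garipov,draxler}. The basic topological question behind this observation is how many connected components the set of global minimizers has, and how that number depends on the architecture. We call this set the minimum.

\citet{zhao} study the question through parameter symmetry. For an $l$-layer linear network with $n\times n$ weights and invertible data, they identify the minimum with $\GL_n^{l-1}$. It therefore has $2^{l-1}$ components, and for $n\ge2$ neuron permutations relate all of them. They also prove that the residual network
\begin{equation}\label{eq:small}
W_3(W_2W_1X+\eps X),\qquad \eps\neq0,
\end{equation}
has a minimum with three components when $n=1$. To our knowledge, this is the only exact count available for networks with skip connections. It leaves open what happens at larger width, at larger depth, with several skips, or with nonlinear activations.

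We answer these questions by using the hidden features as coordinates. The signs of their determinants cut the minimum into finitely many closed pieces. We show that every piece is path connected, even where the minimum is singular. Counting components then reduces to deciding which pieces meet.

Our contributions are as follows.
\begin{itemize}
\item An exact count of components for arbitrary depth, arbitrary skip patterns, hidden widths at least $n\ge2$, and linear or invertible nonlinear activations (Theorem~\ref{thm:main}).
\item A treatment of the two remaining cases for square linear networks, the zero target and width one (Propositions~\ref{prop:zero} and~\ref{prop:scalar}).
\item The number of components up to permutation, and the exact loss barrier between components (Section~\ref{sec:mode}).
\item An extension of the identification with $\GL_n^{l-1}$ to skip connections. If no chain of skips links input and output, each skip deletes the factors that it bypasses, as far as homotopy groups of degree at most $n-2$ can detect. This range is sharp (Section~\ref{sec:homotopy}).
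\end{itemize}

\section{Related Work}

\paragraph{Minima of linear networks.}
Without skip connections, the components were counted by \citet[Theorem~5]{trager}. Let $\rho$ be the smallest width. The factorizations of a matrix of rank $\rho$ form $2^b$ components, where $b$ is the number of hidden layers of width $\rho$, and those of a matrix of smaller rank form a connected set. This contains the count $2^{l-1}$. It also covers bottleneck layers, which we do not treat. The algebraic geometry of these sets is developed by \citet{lehalleur} and \citet{shewchuk}. \citet{basu} bound the number of components of a multi-affine hypersurface of degree $l$ by $2^{l-1}$, which gives the upper bound in Corollary~\ref{cor:graph} for linear networks with scalar weights.

\paragraph{Connectedness in nonlinear networks.}
\citet{nguyen19} proves that sublevel sets are connected for linearly independent data, invertible activations and strictly decreasing widths. \citet{nguyen21} shows that a two-layer network with as many neurons as samples can have a disconnected minimum. We borrow two ideas from these works: full-rank features can be steered using pseudoinverses, and the sign of a determinant can separate minimizers. The second idea is also central to \citet{trager} and \citet{zhao}. We show that, in our setting, such signs account for every component, and we determine which of them survive.

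\paragraph{Skip connections and the loss landscape.}
Under various assumptions, skip connections remove bad valleys or spurious minima, or make them shallow \citep{hardt,nmh,wang,zimmermann}. They can also remove parameter symmetries \citep{dahlgren}. \citet{bucarelli} give upper bounds on Betti numbers of loss surfaces, and note that their bounds do not detect skip connections. These works do not count the components of the minimum.

\section{Preliminaries}\label{sec:prelim}

This section fixes the class of networks and describes the minimum in terms of hidden features. We write $\GL_n=\GL_n(\R)$, and $A^\dagger$ for the Moore--Penrose inverse of $A$.

\subsection{Networks with skip connections}

Fix a depth $l\ge2$, widths $d_0,\dots,d_l$, and data $X\in\R^{d_0\times n}$, $Y\in\R^{d_l\times n}$. A point $W\in\Par$ consists of matrices $W_i\in\R^{d_i\times d_{i-1}}$ for $1\le i\le l$. Its features and loss are
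\begin{equation}\label{eq:net}
H_0=X,\qquad H_i=\sigma_i\Big(W_iH_{i-1}+\sum_{k\le i-2}E_{ik}H_k\Big),\qquad L(W)=\|Y-H_l\|_F^2 .
\end{equation}
The matrices $E_{ik}$ are fixed. If $E_{ik}\ne0$, there is a \emph{skip} $k\to i$, which \emph{bypasses} the layers $j$ with $k<j<i$. Skips may be nested or may overlap. Throughout, we assume the following.
\begin{itemize}
\item $\rank X=n$, and $d_j\ge n$ for every hidden layer $1\le j\le l-1$.
\item Each $\sigma_i$ is applied entrywise and is a homeomorphism of $\R$ with $\sigma_i(0)=0$ and with finite, nonzero one-sided derivatives everywhere. Examples are the identity and leaky ReLU. The last activation $\sigma_l$ is the identity.
\end{itemize}
A term $E_{i,i-1}H_{i-1}$ would only translate $W_i$, so we omit it. A skip $0\to l$ only replaces $Y$ by $Y-E_{l0}X$, so we make this replacement and take $E_{l0}=0$. We also delete any skip $0\to i$ with $E_{i0}X=0$.

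The network is \emph{linear} if every $\sigma_i$ is the identity. In that case, independence of the columns of $X$ is no restriction. If the columns of $Q$ form an orthonormal basis of the row space of $X$, then replacing $(X,Y)$ by $(XQ,YQ)$ changes $L$ by a constant.

A \emph{square network} is a linear network with $d_0=\dots=d_l=n$ and $E_{ik}=\eps_{ik}I$ for scalars $\eps_{ik}$. Both counts of \citet{zhao} concern square networks.

\subsection{Features as coordinates}

Let $Z=L^{-1}(0)$. For any tuple $H=(H_1,\dots,H_{l-1})$ with $H_j\in\R^{d_j\times n}$, put $H_0=X$, $H_l=Y$ and
\[
R_i(H)=\sigma_i^{-1}(H_i)-\sum_{k\le i-2}E_{ik}H_k .
\]
A parameter $W$ lies in $Z$ and has features $H$ exactly when $W_iH_{i-1}=R_i(H)$ for all $i$. These equations define an affine space, which is nonempty if and only if
\begin{equation}\label{eq:feasible}
\ker H_{i-1}\subseteq\ker R_i(H)\qquad(1\le i\le l).
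\end{equation}
We then call $H$ \emph{feasible}. Every tuple of injective matrices is feasible, and on such tuples
\begin{equation}\label{eq:section}
\omega(H)_i=R_i(H)H_{i-1}^\dagger
\end{equation}
is a continuous choice of weights. In particular $Z$ is nonempty, so it is the minimum.

We use two facts from linear algebra. First, the injective $d\times n$ matrices form a path connected set if $d>n$. If $d=n$, they form two path components, distinguished by the sign of the determinant. The second fact follows by extending vectors to bases.

\begin{lemma}\label{lem:complete}
Let $d\ge n\ge2$, $0\ne v\in\R^n$ and $x\in\R^d$. If $x\neq0$, there is an injective $d\times n$ matrix that maps $v$ to $x$, and when $d=n$ the sign of its determinant can be prescribed. There is also a $d\times n$ matrix whose kernel is $\R v$.
\end{lemma}

\subsection{Symmetries}\label{sec:sym}

Suppose that every skip joins layers of equal width and has the form $\eps_{ik}I$. View the skips as undirected edges on $\{0,\dots,l\}$, and call the components of this graph \emph{strands}. Let $g_0=I,g_1,\dots,g_l$ be permutation matrices that are equal along each strand. By induction on $i$, the map
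\begin{equation}\label{eq:action}
W_i\mapsto g_iW_ig_{i-1}^{-1}
\end{equation}
replaces $H_i$ by $g_iH_i$. It is a symmetry of $L$ when $g_l=I$. For linear networks, the same holds with arbitrary invertible matrices $g_i$.

\section{Connected Components of the Minimum}\label{sec:components}

We first reduce the count to a finite problem and then solve that problem. The proofs are in Appendix~\ref{app:components}.

\subsection{Covering the minimum by sign patterns}

Call a hidden layer \emph{narrow} if its width is $n$, and let $N$ be the set of narrow layers. For $s\in\{\pm1\}^N$, define
\[
Z_s=\{W\in Z:\ s_j\det H_j\ge0\text{ for all }j\in N\}.
\]
These closed sets cover $Z$.

\begin{proposition}\label{prop:cover}
Every $Z_s$ is nonempty and path connected.
\end{proposition}

The difficulty is that a minimizer with singular features need not be a limit of minimizers with injective features. We perturb all features at once by a term of size $t$. This creates errors of size $t$ in the layer equations, while the left inverses of the new features have size at most of order $1/t$. The corrected weights therefore converge as $t\to0$, and a segment in $Z$ joins their limit to the original minimizer.

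Let $\Gamma$ be the graph on $\{\pm1\}^N$ in which $s$ and $s'$ are adjacent when $Z_s\cap Z_{s'}\neq\emptyset$.

\begin{corollary}\label{cor:graph}
The components of $Z$ are path connected and correspond bijectively to the components of $\Gamma$. In particular there are at most $2^{|N|}\le2^{l-1}$ of them, whatever the skips, activations and target.
\end{corollary}

\subsection{Networks of width at least two}

Call a narrow layer $j$ \emph{rigid} if no skip bypasses it and $\sigma_i$ is a linear function for every $i>j$. Let $r$ be the number of rigid layers.

\begin{theorem}\label{thm:main}
Let $n\ge2$ and $Y\neq0$. Assume that each matrix $E_{lk}$ is zero or surjective. The other skip matrices are arbitrary.
\begin{enumerate}
\item If $\rank Y=n$, the minimum has exactly $2^r$ components. Two minimizers lie in the same component if and only if $\sgn\det H_j$ agrees at every rigid layer $j$.
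\item If $\rank Y<n$, the minimum is connected.
\end{enumerate}
\end{theorem}

The assumption on $E_{lk}$ holds for all multiples of the identity. Each bypassed layer thus loses its whole factor of two, regardless of the strength or rank of a skip into a hidden layer. A nonlinearity does the same to all earlier layers. For instance, the network \eqref{eq:small} with invertible data has two components at every width $n\ge2$. Table~\ref{tab:examples} lists further examples.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Architecture & $n=1$ & $n\ge2$\\
\midrule
Linear, no skips & $2^{l-1}$\,$(*)$ & $2^{l-1}$\,$(*)$\\
The network \eqref{eq:small} & $3$\,$(*)$ & $2$\\
$W_{2b+2}(I+W_{2b+1}W_{2b})\cdots(I+W_3W_2)W_1X$ & $2\cdot3^b$ & $2^{b+1}$\\
Linear, $E_{i,i-2}=-I$ for $2\le i\le l-1$ & $l$ & $2$\\
Leaky ReLU at all hidden layers, no skips & $2^{l-1}$ & $2$\\
\bottomrule
\end{tabular}
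\caption{Number of components when all widths equal $n$ and $X,Y$ are invertible. Entries marked $(*)$ appear in \citet{zhao}.}
\label{tab:examples}
\end{table}

\subsection{Linear networks with arbitrary targets}

For linear networks, the count remains a power of two without the assumptions on $Y$ and $E_{lk}$.

\begin{proposition}\label{prop:power}
For a linear network with $n\ge2$, the minimum has $2^u$ components, where $u$ is the number of narrow layers $j$ such that $H_j$ is invertible at every minimizer.
\end{proposition}

For square networks with $n\ge2$, Theorem~\ref{thm:main} omits only $Y=0$. To treat this case, we define \emph{locked} pairs $(a,b)$, $0\le a<b\le l$, recursively. Every pair $(0,b)$ is locked. For $a\ge1$, consider the skips that bypass $a$ and end at or before $b$. The pair $(a,b)$ is locked if there is exactly one such skip, it has the form $k\to b$, and $(k,a)$ is locked.

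\begin{proposition}\label{prop:zero}
For a square network with $n\ge2$ and $Y=0$, the minimum has $2^u$ components, where $u$ is the number of hidden layers $j$ such that $(j,l)$ is locked.
\end{proposition}

The zero target does behave differently. Take $X=I$ and identity skips $0\to2$ and $1\to3$. For $n\ge2$, the solution set of $W_3W_2W_1+W_3+W_1=Y$ is connected for every $Y\ne0$, but has two components for $Y=0$.

\subsection{Networks of width one}

When $n=1$, Lemma~\ref{lem:complete} fails, and the signs of the skip coefficients matter. Extend $s\in\{\pm1\}^{l-1}$ by $s_0=\sgn X$ and $s_l=\sgn Y$. For a bypassed layer $j$, let $m(j)$ be the earliest endpoint of a skip that bypasses $j$. A \emph{move} flips the sign $s_j$ of a bypassed layer. It is allowed when
\begin{equation}\label{eq:move}
\eps_{m(j),k}\,s_k\,s_{m(j)}>0\quad\text{for some }k<j .
\end{equation}
This condition does not involve $s_j$, so moves are reversible.

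\begin{proposition}\label{prop:scalar}
Consider a square network with $n=1$. If $Y\ne0$, the components of the minimum correspond bijectively to the classes of $\{\pm1\}^{l-1}$ under allowed moves. The same holds for $Y=0$ after two changes to the rule. A layer that is not bypassed may always be flipped. A layer $j$ with $m(j)=l$ may be flipped exactly when the pair $(j,l)$ is open at $s$, in the sense defined next.
\end{proposition}

No pair $(0,b)$ is \emph{open at $s$}. For $a\ge1$, a pair $(a,b)$ is open at $s$ in each of the following cases:
\begin{itemize}
\item $a$ is not bypassed, or $m(a)>b$;
\item $m(a)<b$ and \eqref{eq:move} holds for $j=a$;
\item $m(a)=b$, and the nonzero numbers $\eps_{bk}s_k$ with $k<a$ take both signs;
\item $m(a)=b$, and there are reals $x_0=X,x_1,\dots,x_a=0$ with $s_kx_k\ge0$ and $\sum_{k<a}\eps_{bk}x_k=0$, such that $x_{i-1}=0$ implies $x_i=\sum_k\eps_{ik}x_k$ for $i\le a$.
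\end{itemize}
The last case is a finite union of linear feasibility problems, one for each zero set of $x$. Our description for $n=1$, $Y=0$ is therefore a finite procedure rather than a closed formula.

For the network \eqref{eq:small} with $Y\ne0$, the only move flips $s_1$ when $\eps s_0s_2>0$. This merges two of the four sign patterns and recovers the count of \citet{zhao}. The same computation in each block gives the third row of Table~\ref{tab:examples}. In the fourth row, a move shifts a sign change of $(s_0,\dots,s_{l-1})$ to a neighboring vacant position. The classes are then labeled by the number of sign changes, which takes $l$ values.

\section{Mode Connectivity}\label{sec:mode}

Because Theorem~\ref{thm:main} labels the components, we can also say how they are related. The proofs are in Appendix~\ref{app:mode}.

\subsection{Components up to permutation}

\begin{corollary}\label{cor:perm}
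Let $\rank Y=n\ge2$, and let every skip be a multiple of the identity. Let $f$ be the number of strands that contain a rigid layer but contain neither $0$ nor $l$. Then the permutation symmetries \eqref{eq:action} have exactly $2^{r-f}$ orbits on the set of components. For linear networks, allowing all invertible $g_i$ gives the same orbits.
\end{corollary}

Without skips we have $f=r$, which recovers the mode connectivity up to permutation proved by \citet{zhao}. The residual network with $b$ blocks in Table~\ref{tab:examples} has $r=b+1$ and $f=1$, so $2^b$ classes remain. Skip connections can therefore lower the number of components while raising the number of components up to symmetry exponentially.

\subsection{The barrier between components}

\begin{corollary}\label{cor:barrier}
In the setting of Theorem~\ref{thm:main}(1), let $W,W'$ be minimizers in different components. Then
\[
\min_\gamma\ \max_t L(\gamma(t))=\lambda_{\min}(Y^\top Y),
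\]
where $\gamma$ ranges over the continuous paths in $\Par$ from $W$ to $W'$.
\end{corollary}

\section{Homotopy Groups of the Minimum}\label{sec:homotopy}

Consider a square network with $Y$ invertible, and the map
\[
\Phi:Z\to\GL_n^{\,r},\qquad W\mapsto(H_j)_{j\text{ rigid}} .
\]
Without skips, $\Phi$ is a homeomorphism. Up to a change of coordinates, this is the identification made by \citet{zhao}. The next theorem shows how much of it survives when skips are added. The proofs are in Appendix~\ref{app:homotopy}.

\begin{theorem}\label{thm:homotopy}
Assume that layers $0$ and $l$ lie in different strands. Then $\Phi$ has a continuous section, and for every base point it induces bijections
\[
\pi_q(Z)\cong\pi_q(\GL_n)^r\qquad\text{for }0\le q\le n-2 .
\]
\end{theorem}

The assumption holds whenever the last layer is a readout, meaning that no skip ends there. The range $q\le n-2$ is the stable range of $\GL_n$. By the periodicity theorem of \citet{bott}, for $1\le q\le n-2$ the group $\pi_q(Z)$ is therefore $(\mathbb Z/2)^r$ if $q\equiv0,1\pmod 8$, is $\mathbb Z^r$ if $q\equiv3,7\pmod8$, and vanishes otherwise. The range does not depend on the depth, and it cannot be enlarged at any width.

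\begin{proposition}\label{prop:sharp}
For the network \eqref{eq:small} and every $n\ge1$, there is a map $\Sph^{n-1}\to Z$ that is not homotopic to a constant, although its composition with $\Phi$ is constant.
\end{proposition}

For $n=1$, this sphere is a pair of minimizers in different components, and it accounts for the third component found by \citet{zhao}. At larger width the same obstruction moves to degree $n-1$, where it no longer affects connectedness.

\section{Discussion}

For networks whose hidden widths are at least the rank of the data, the components of the minimum are governed by the determinants of the hidden features. In the setting of Theorem~\ref{thm:main}, one can decide whether two minimizers are joined by a path of zero loss by computing $r$ determinants for each. In linear residual networks, neuron alignment cannot in general reconcile the signs of these determinants.

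Our proofs do not cover bottleneck layers, trainable biases, or activations such as ReLU that are not invertible. For nonlinear networks they require linearly independent inputs. We also do not know whether the strand assumption in Theorem~\ref{thm:homotopy} is needed. By Theorem~\ref{thm:main}, it is not needed for $q=0$.

\appendix
\section*{Appendix}

\section{Proofs in Section \ref{sec:components}}\label{app:components}

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
Let $Z_s^\circ\subseteq Z_s$ consist of the points whose hidden features are all injective. The injective tuples with signs $s$ form a nonempty path connected set, and so does their image under the map $\omega$ of \eqref{eq:section}. Each $W\in Z_s^\circ$ with features $H$ is joined to $\omega(H)$ by a segment along which the features are constant. Hence $Z_s^\circ$ is nonempty and path connected. It remains to join an arbitrary $W\in Z_s$ to $Z_s^\circ$ inside $Z_s$.

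Let $H$ be the features of $W$. For a hidden layer $j$, put $K_j=\ker H_j$. Since $d_j\ge n$, we have $\dim(\operatorname{im}H_j)^\perp\ge\dim K_j$. Choose a matrix $D_j$ that vanishes on $K_j^\perp$ and maps $K_j$ injectively into $(\operatorname{im}H_j)^\perp$. If $j$ is narrow and $K_j\neq0$, compose $D_j$ with a reflection of $K_j$ if necessary, so that $\det(H_j+D_j)$ has sign $s_j$. Put $D_0=0$ and $D_l=0$.

For $t>0$, let $H_j(t)=H_j+tD_j$. For $j<l$, the products $H_j^\dagger D_j$ and $D_j^\dagger H_j$ vanish, and $H_j^\dagger H_j+D_j^\dagger D_j=I$. Therefore
\[
(H_j^\dagger+t^{-1}D_j^\dagger)\,H_j(t)=I .
\]
So $H_j(t)$ is injective. For narrow $j$, its determinant $t^{\dim K_j}\det(H_j+D_j)$ has sign $s_j$. Define
\[
\Delta_i(t)=R_i(H(t))-W_iH_{i-1}(t),\qquad
W_i(t)=W_i+\Delta_i(t)\,(H_{i-1}^\dagger+t^{-1}D_{i-1}^\dagger).
\]
Then $W_i(t)H_{i-1}(t)=R_i(H(t))$, so $W(t)$ is a continuous curve in $Z_s^\circ$ for $t>0$.

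We have $\Delta_i(0)=0$. Since $\sigma_i^{-1}$ has finite one-sided derivatives, $\Delta_i(t)/t$ has a limit $\Delta_i'$ as $t\to0^+$. Thus $W_i(t)$ converges to $W_i^*=W_i+\Delta_i'D_{i-1}^\dagger$. From $D_{i-1}^\dagger H_{i-1}=0$ we get $W_i^*H_{i-1}=R_i(H)$. Every point of the segment from $W$ to $W^*$ is therefore a minimizer with features $H$. This segment, followed by $W(t)$ for $0<t\le1$, is the required path.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:graph}]
For each component of $\Gamma$, take the union of the sets $Z_s$ over its vertices. These finitely many unions are nonempty, closed, path connected and pairwise disjoint, and they cover $Z$.
\end{proof}

The next lemma says that a nonlinear activation can restore lost rank.

\begin{lemma}\label{lem:nonlinear}
Let $\sigma$ be an activation as in Section~\ref{sec:prelim} that is not a linear function, and let $d\ge n\ge2$. There is a $d\times n$ matrix $P$ such that $P$ is not injective and $\sigma(P)$ is injective. If $d=n$, the sign of $\det\sigma(P)$ can be prescribed.
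\end{lemma}

\begin{proof}
Suppose that $\sigma(1)\sigma(ct)=\sigma(c)\sigma(t)$ for all $c,t\in\R$. Dividing by $t$ and letting $t\to0^+$ gives $\sigma(c)=c\,\sigma(1)$ for $c>0$, because the right derivative at $0$ is nonzero. Taking $c=t=-1$ gives $\sigma(-1)^2=\sigma(1)^2$, so $\sigma(-1)=-\sigma(1)$ by injectivity. Taking $c=-1$ now shows that $\sigma$ is odd. Hence $\sigma$ is linear, a contradiction.

So the identity fails for some $c,t$. Let $P$ have rows $(1,c,0,\dots,0)$, $(t,ct,0,\dots,0)$, $e_3^\top,\dots,e_n^\top$, followed by $d-n$ zero rows. Then $P$ has rank $n-1$ and $\sigma(P)$ has rank $n$. Exchanging two rows reverses the sign of the determinant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $j$ be rigid. For every $W\in\Par$, the output is $H_l=MH_j$ for a matrix $M$ that depends on the weights. If $\rank Y=n$, then $H_j$ is invertible on all of $Z$, so $s_j$ is constant on each component of $\Gamma$.

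By Corollary~\ref{cor:graph}, it remains to prove the following. Let $j$ be narrow, and suppose that $j$ is not rigid or that $\rank Y<n$. Then every $s$ is adjacent to the pattern obtained by flipping $s_j$. For this it suffices to find a point of $Z_s$ with $\det H_j=0$.

Let $m>j$ be the first layer such that $\sigma_m$ is nonlinear or a skip bypassing $j$ ends at $m$. If there is none, let $m=l$. We will choose $v\ne0$ and a tuple $H$ such that
\begin{itemize}
\item $H_j,\dots,H_{m-1}$ have kernel $\R v$;
\item all other hidden features are injective, with the signs prescribed by $s$.
\end{itemize}
For such a tuple, \eqref{eq:feasible} requires only that $R_i(H)v=0$ for $j<i\le m$. This is automatic for $j<i<m$, since $\sigma_i$ is linear and every skip into $i$ starts at or after $j$. Writing $x_k=H_kv$, the one remaining condition is
\begin{equation}\label{eq:key}
\sigma_m^{-1}(H_m)\,v=\sum_{k<j}E_{mk}x_k .
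\end{equation}
Here $x_0=Xv$, and by Lemma~\ref{lem:complete} we may take $x_1,\dots,x_{j-1}$ to be any nonzero vectors.

\emph{Case 1: $m<l$, and $E_{mk}\ne0$ for some $k<j$.} Choose a standard basis vector $v$ and nonzero $x_1,\dots,x_{j-1}$ such that the right side $z$ of \eqref{eq:key} is nonzero. If $E_{mk}\ne0$ for some $1\le k<j$, a generic choice of $x_k$ achieves this. Otherwise $E_{m0}X\ne0$, and we let $v$ select a nonzero column. Since $v$ is a standard basis vector, \eqref{eq:key} is equivalent to $H_mv=\sigma_m(z)$. This vector is nonzero, so Lemma~\ref{lem:complete} provides $H_m$.

\emph{Case 2: $m<l$, and $E_{mk}=0$ for all $k<j$.} Then $\sigma_m$ is nonlinear. Take $H_m=\sigma_m(P)$ with $P$ from Lemma~\ref{lem:nonlinear}, and take $0\neq v\in\ker P$. Both sides of \eqref{eq:key} vanish.

\emph{Case 3: $m=l$, and $E_{lp}\ne0$ for some $p<j$.} Then $p\ge1$ and $E_{lp}$ is surjective. Choose $v$ with $Yv\ne0$. Choose the vectors $x_k$ with $1\le k<j$ and $k\ne p$ nonzero and so small that $Yv-\sum_{k<j,\,k\ne p}E_{lk}x_k\ne0$. Let $x_p$ be a preimage of this vector under $E_{lp}$. Then $x_p\neq0$ and \eqref{eq:key} holds.

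\emph{Case 4: $m=l$, and $E_{lk}=0$ for all $k<j$.} Then $j$ is rigid, so $\rank Y<n$ by assumption. Take $0\ne v\in\ker Y$.
\end{proof}

For a linear network, call a sequence of vectors $x_0,\dots,x_b$ a \emph{trajectory} of length $b$ if $x_0\ne0$ and, for $1\le i\le b$,
\[
x_{i-1}=0\quad\Longrightarrow\quad x_i=\sum_{k\le i-2}E_{ik}x_k .
\]
For any weights and any $v\neq0$, the vectors $H_iv$ form a trajectory. Suppose that $x_j=0$, and let $m=m(j)$ be the earliest endpoint of a skip that bypasses $j$. Induction on the layer gives
\begin{equation}\label{eq:propagate}
x_j=\dots=x_{m-1}=0,\qquad x_m=\sum_{k<j}E_{mk}x_k ,
\end{equation}
as far as these vectors are defined. If $j$ is not bypassed, all vectors after $x_j$ vanish.

\begin{proof}[Proof of Proposition~\ref{prop:power}]
Let $x_0,\dots,x_l$ be a trajectory with $x_0=Xv$ and $x_l=Yv$, and let $s$ be any sign pattern. By Lemma~\ref{lem:complete}, there are hidden features with $H_iv=x_i$ that are injective with the prescribed signs where $x_i\ne0$, and have kernel $\R v$ where $x_i=0$. They satisfy \eqref{eq:feasible} by the definition of a trajectory.

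Consequently, $H_j$ is singular at some minimizer if and only if there is such a trajectory with $x_j=0$. In that case every $Z_s$ contains a point with $\det H_j=0$, so $s_j$ can always be flipped in $\Gamma$. The other $u$ signs are constant on the components of $\Gamma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:zero}]
Since $X$ is invertible, the previous proof shows that $H_j$ is invertible on all of $Z$ exactly when no trajectory has $x_j=x_l=0$. We prove by induction on $a$ that $(a,b)$ is locked exactly when no trajectory of length $b$ has $x_a=x_b=0$. This is clear for $a=0$, so let $a\ge1$.

If no skip that bypasses $a$ ends at or before $b$, take $x_0,\dots,x_{a-1}$ nonzero and the remaining vectors zero. Otherwise let $m=m(a)\le b$.

If $m<b$, choose nonzero $x_0,\dots,x_{a-1}$ with $\sum_{k<a}\eps_{mk}x_k\ne0$. Put $x_a=0$ and continue by \eqref{eq:propagate}. Then take $x_{m+1},\dots,x_{b-1}$ nonzero and $x_b=0$.

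If $m=b$ and at least two of the $\eps_{bk}$ with $k<a$ are nonzero, choose nonzero $x_0,\dots,x_{a-1}$ with $\sum_{k<a}\eps_{bk}x_k=0$, and take the remaining vectors zero.

In these three cases the pair is not locked, and we have found a trajectory. In the remaining case there is a single relevant skip $k\to b$, and $x_a=0$ forces $x_b=\eps_{bk}x_k$. A trajectory of length $b$ with $x_a=x_b=0$ then exists exactly when one of length $a$ with $x_k=x_a=0$ exists. The induction hypothesis finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:scalar}]
For $n=1$, the feasible tuples are the trajectories with $x_0=X$ and $x_l=Y$. Call a trajectory \emph{compatible} with $s$ if $s_ix_i\ge0$ at all of its hidden layers.

\emph{Every allowed move is an edge of $\Gamma$.} Suppose that \eqref{eq:move} holds, and let $m=m(j)$. Choose nonzero $x_1,\dots,x_{j-1}$ with signs given by $s$, such that the term singled out by \eqref{eq:move} dominates $\sum_{k<j}\eps_{mk}x_k$. If that term has $k\ge1$, we make it large. If it has $k=0$, we make the others small. The sum then has sign $s_m$. If $m=l$, the sum does not involve $x_0$, and a positive rescaling makes it equal to $Y$. Put $x_j=0$, continue by \eqref{eq:propagate}, and set $x_i=s_i$ for $m<i<l$. This is a feasible tuple compatible with $s$ and with $x_j=0$.

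Now let $Y=0$. If $j$ is not bypassed, take $x_i=s_i$ for $0<i<j$ and $x_i=0$ for $i\ge j$. If $m(j)=l$, then by \eqref{eq:propagate} the last case in the definition of an open pair says precisely that a compatible feasible tuple with $x_j=0$ exists. The third case implies the last one, by choosing magnitudes so that the terms cancel.

\emph{Adjacent patterns are related by allowed moves.} Let $x$ be feasible, and let $S$ be the set of hidden layers with $x_j=0$. Patterns compatible with $x$ differ only on $S$. We show by induction on $j\in S$ that, in any compatible pattern $s$, a sequence of allowed moves flips $s_j$ and nothing else.

If $j$ is not bypassed, then $Y=0$ and the flip is allowed. If $Y=0$ and $m(j)=l$, then $x$ itself shows that $(j,l)$ is open at $s$. Otherwise let $m=m(j)$. Then $s_m=\pm1$, and \eqref{eq:propagate} gives
\[
0\le s_mx_m=\sum_{k<j}\eps_{mk}s_mx_k .
\]
If no $k<j$ with $\eps_{mk}\ne0$ lies in $S$, then one of these terms is positive, so \eqref{eq:move} holds. If such a $k$ lies in $S$, we use the induction hypothesis to give $s_k$ the sign that satisfies \eqref{eq:move}, flip $s_j$, and restore $s_k$.

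Corollary~\ref{cor:graph} completes the proof.
\end{proof}

\section{Proofs in Section \ref{sec:mode}}\label{app:mode}

\begin{proof}[Proof of Corollary~\ref{cor:perm}]
By Theorem~\ref{thm:main}, the components are labeled by the $r$ signs of $\det H_j$ at rigid layers. The symmetry \eqref{eq:action} multiplies the sign at $j$ by $\sgn\det g_j$. This factor is constant on each strand and equals $1$ on the strands of $0$ and $l$. On each other strand it can be chosen freely, using a transposition. The resulting action is a free action of $(\mathbb Z/2)^f$ on $\{\pm1\}^r$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:barrier}]
Write $\lambda=\lambda_{\min}(Y^\top Y)$. Along any path from $W$ to $W'$, the determinant of some rigid feature changes sign. At a point where it vanishes, there is a unit vector $v$ with $H_lv=0$. There $L\ge\|Yv\|^2\ge\lambda$.

Conversely, let $v$ be a unit vector with $\|Yv\|^2=\lambda$, and put $Y'=Y(I-vv^\top)$. By Proposition~\ref{prop:cover}, we can move $W$ within $Z$ until $H_{l-1}$ is injective. Adding $t(Y'-Y)H_{l-1}^\dagger$ to $W_l$ for $0\le t\le1$ then moves the output to $Y'$, with loss $t^2\lambda$. Do the same for $W'$. Since $\rank Y'=n-1\ge1$, Theorem~\ref{thm:main}(2) joins the two resulting points by a path with constant output $Y'$. The loss on that path is $\lambda$.
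\end{proof}

\section{Proofs in Section \ref{sec:homotopy}}\label{app:homotopy}

We use the following standard facts. A semialgebraic set is a finite union of smooth submanifolds. Semialgebraic maps do not increase dimension, and the dimension of the domain is at most the dimension of the image plus the largest dimension of a fiber \citep{bcr}. Next, let $\Sigma$ be a closed subset of a manifold, and suppose that $\Sigma$ is a finite union of submanifolds of codimension greater than $p$. If a continuous map from the disc $\Disc^p$ avoids $\Sigma$ on the boundary, then some continuous map with the same boundary values avoids $\Sigma$ everywhere. This is a consequence of the transversality theorem \citep{hirsch}.

A \emph{block} is a square network of depth $b\ge1$ with input $H_0=I$ in which every hidden layer is bypassed. In a block we allow the skip $0\to b$. Write $F(W)=H_b$ for its output, and let $U=\{W:\det F(W)\ne0\}$.

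\begin{lemma}\label{lem:codim}
Consider a block with $b\ge2$, and write $A(W)=H_{b-1}$. Let $\Sigma$ be the set of $(W,G)\in\Par\times\GL_n$ for which some unit vector $v$ and some $t\in[0,1]$ satisfy
\[
A(W)v=0,\qquad \big((1-t)G+tF(W)\big)v=0 .
\]
Then $\Sigma$ is closed and semialgebraic, and has codimension at least $n$.
\end{lemma}

\begin{proof}
The set $\Sigma$ is the projection of a closed semialgebraic set along a compact factor, so it is closed and semialgebraic.

Fix $v$ and write $x_i=H_iv$. Call layer $i$ \emph{constrained} on a set of weights if, on that set, $x_{i-1}\neq0$ and $x_i$ equals a fixed linear combination of $x_0,\dots,x_{i-1}$. Given $W_1,\dots,W_{i-1}$, this imposes $n$ independent affine equations on $W_i$. A set with $c$ constrained layers therefore has codimension at least $cn$.

Suppose that $x_{b-1}=0$, and let $j$ be the first index with $x_j=0$. Then $1\le j\le b-1$ and layer $j$ is constrained. There are finitely many choices of $j$, so $\{W:x_{b-1}=0\}$ has codimension at least $n$.

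Suppose that also $x_b=0$. We find a second constrained layer. Layer $j$ is bypassed, so \eqref{eq:propagate} holds for some $m\le b$. If $x_m\ne0$, then the first layer after $m$ whose vector vanishes is constrained. If $x_m=0$, let $k<j$ be the largest index with $\eps_{mk}\ne0$. Since $x_0\ne0$, we have $k\ge1$. The equation $\sum_{i\le k}\eps_{mi}x_i=0$ then shows that layer $k$ is constrained. Again there are finitely many cases, so $\{W:x_{b-1}=x_b=0\}$ has codimension at least $2n$.

Now fix $t$ as well. If $t=1$, the conditions on $(W,G)$ are $x_{b-1}=x_b=0$. If $t<1$, they are $x_{b-1}=0$ together with $n$ independent affine equations on $G$. In both cases they define a set of codimension at least $2n$. The pair $(v,t)$ ranges over a set of dimension $n$, which gives the claim.
\end{proof}

\begin{lemma}\label{lem:block}
Consider a block, and let $0\le q\le n-2$. Let $W:\Sph^q\to U$ be continuous, and suppose that $F\circ W$ extends to a continuous map $G:\Disc^{q+1}\to\GL_n$. Then $W$ extends to a continuous map $\Disc^{q+1}\to U$.
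\end{lemma}

\begin{proof}
If $b=1$, then $F(W)=W_1$ and there is nothing to prove. Let $b\ge2$, and extend $W$ to any continuous map from the disc to the vector space $\Par$. On the boundary, $G=F(W)$ is invertible, so $(W,G)$ avoids $\Sigma$ there. Since $q+1<n$, Lemma~\ref{lem:codim} lets us change $(W,G)$ in the interior so that it avoids $\Sigma$ on the whole disc.

We now correct the last weight matrix. All matrices below depend continuously on the point of the disc. Put $M_t=(1-t)G+tF$. Avoiding $\Sigma$ means that $Q_t=M_t^\top M_t+A^\top A$ is positive definite for all $t\in[0,1]$. Define
\[
\Omega_t=(F-G)Q_t^{-1}M_t^\top,\qquad B_t=(F-G)Q_t^{-1}A^\top .
\]
Then $\dot M_t=F-G=\Omega_tM_t+B_tA$. Let $C_t$ solve the linear differential equation
\[
\dot C_t=\Omega_tC_t-B_t,\qquad C_0=0 .
\]
The solution exists on $[0,1]$ and is continuous in the point of the disc. Moreover,
\[
\frac{d}{dt}(M_t+C_tA)=\Omega_t(M_t+C_tA),\qquad M_0+C_0A=G .
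\]
A matrix solution of a homogeneous linear equation stays invertible if it starts invertible. Hence $F+C_1A$ is invertible. This matrix is the output of the block after $W_b$ is replaced by $W_b+C_1$. On the boundary we have $F=G$, so $B_t=0$ and $C_1=0$. The corrected weights give the required extension.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:homotopy}]
To obtain a section of $\Phi$, set $H_j=I$ at every hidden layer that is not rigid and apply \eqref{eq:section}.

Let $0\le q\le n-2$, and let $W:\Sph^q\to Z$ be a map such that $\Phi\circ W$ extends over the disc. We show that $W$ extends over the disc as a map into $Z$.

List the rigid layers as $c_1<\dots<c_r$, and put $c_0=0$ and $c_{r+1}=l$. No skip bypasses any $c_a$, and every other hidden layer is bypassed. The layers from $c_{a-1}$ to $c_a$ therefore form a block. Different blocks have disjoint sets of weights, and their outputs satisfy $F_a=H_{c_a}H_{c_{a-1}}^{-1}$ on $Z$. Since $H_0=X$ and $H_l=Y$ are constant, each $F_a\circ W$ extends to a map from the disc to $\GL_n$. Applying Lemma~\ref{lem:block} to each block extends $W$ to a map
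\[
\Disc^{q+1}\to V=\{W\in\Par:\det H_l\ne0\}.
\]

Next we retract $V$ onto $Z$. Given a point of $V$, apply \eqref{eq:action} with $g_i=YH_l^{-1}$ on the strand of $l$ and $g_i=I$ elsewhere. We have $g_0=I$ because $0$ lies in another strand. The new output is $Y$, so this defines a continuous map $V\to Z$ that fixes $Z$ pointwise. Composing with it gives the required extension.

For $q=0$, this shows that $\Phi$ is injective on path components. For $1\le q\le n-2$, it shows that $\Phi$ has trivial kernel on $\pi_q$. The section gives surjectivity on path components, and on each $\pi_q$ at base points in its image. For $n\ge2$, that image meets every path component of $Z$, so the conclusion holds at every base point.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Write $G=W_2W_1+\eps I$. Solving for $W_3$ identifies $Z$ with $\{(W_1,W_2):\det G\ne0\}$, and $\Phi=GX$. For $u\in\Sph^{n-1}$, set
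\[
W_1=ue_1^\top,\qquad W_2=-2\eps\,e_1u^\top .
\]
Then $G=\eps J$ with $J=\operatorname{diag}(-1,1,\dots,1)$, so $\Phi$ is constant on this sphere.

Suppose that the map extends to a disc in $Z$. Glue to it a second disc $\{\|u\|\le1\}$, on which we define $W_1=ue_1^\top$ and $G=\eps J$. This gives a continuous map $(W_1,G):\Sph^n\to\R^{n\times n}\times\GL_n$. On the compact $2n$-manifold $\Sph^n\times\R P^{n-1}\times[0,1]$, with coordinates $(\theta,[v],t)$, consider
\[
\psi=\Big(W_1(\theta)v,\ \big((1-t)G(\theta)+t\eps I\big)v\Big).
\]
This expression is linear in $v$. It is therefore a section of the rank $2n$ bundle $\operatorname{Hom}(\tau,\R^{2n})$, where $\tau$ is the tautological line bundle. Its second component does not vanish on the boundary $t\in\{0,1\}$.

Over the first disc, $W_1v=0$ implies $Gv=\eps v$. The second component is then $\eps v\neq0$, so $\psi$ has no zeros there. Over the second disc,
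\[
\psi=\big(v_1u,\ \eps(2t-1)v_1,\ \eps v_2,\dots,\eps v_n\big).
\]
This vanishes only at $u=0$, $[v]=[e_1]$, $t=\tfrac12$. In the chart $v_1=1$, the zero is seen to be transverse. Thus $\psi$ has mod $2$ intersection number $1$ with the zero section.

This number is invariant under homotopies of sections that have no zeros on the boundary \citep{hirsch}. Deforming $W_1(\theta)$ linearly to $I$, with $G$ unchanged, is such a homotopy, and it ends at a section with no zeros. This is a contradiction.
\end{proof}

\end{document}
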